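# The de Almeida–Thouless condition as a spectral threshold and an existence threshold for belief propagation in the binary perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Qiu, Xie and Huang argued by a mean-field calculation that the replica symmetric (RS) fixed point of belief propagation (BP) in the binary perceptron loses stability at the de Almeida–Thouless (AT) loading rate $\alpha_{\rm AT}$. We prove two stronger forms of this equivalence for the unmodified BP equations with random $\pm1$ patterns. Both hold with exponentially high probability.

The first needs no RS ansatz. It applies simultaneously to all fixed points whose cavity variances are bounded below and whose pattern fields have bounded mean square. Over any fixed number of steps, the variance of a random perturbation is asymptotically multiplied at each step by the empirical replicon parameter $\gamma$. The spectral edge of the Jacobian lies at $\sqrt\gamma$, up to $o(N)$ outliers, where $N$ is the number of synapses.

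The second concerns existence. An exact fixed point with RS statistics exists for every $\alpha<\alpha_{\rm AT}$, and none exists for $\alpha_{\rm AT}<\alpha<4/\pi$. Beyond the transition, the RS fixed point is therefore absent rather than unstable.

## I. Introduction

The statistical mechanics of learning has two main tools. The replica method describes equilibrium by a saddle point, whose RS form is tested by the criterion of de Almeida and Thouless [1]. The cavity method gives message passing equations that can be run on a single instance. A basic question is what happens to these equations when the RS saddle point fails the test.

The binary perceptron [2,3] is a natural place to ask this, because BP underlies efficient learning rules for it [4]. Building on Kabashima's analysis of spin glasses [5], Zhao, Qiu, Xie and Huang [6] found that the variance of a message perturbation obeys $b^{t+1}=\gamma_*b^t$, where $\gamma_*=1$ is exactly the AT condition. Their calculation treats messages as independent and assumes that a fixed point with Gaussian RS statistics is present.

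Rigorous work has mostly concerned the Thouless–Anderson–Palmer (TAP) equations with Gaussian disorder. Bolthausen [7] constructed approximate TAP solutions of the Sherrington–Kirkpatrick (SK) model up to the AT line, and Ding and Sun [8] adapted the construction to the perceptron near its capacity $\alpha\simeq0.833$. The closest existence theorem is due to B. Huang [9]. For Gaussian patterns, and under numerical conditions checked at the capacity (see also [10]), he showed that a perturbed TAP free energy has a unique critical point with the RS profile. Nakajima [11] proved that the RS saddle point is unique. For the SK model, the spectra of the TAP Jacobian and Hessian at Bolthausen's iterates were studied in [12].

Here we work with the BP equations of [6] themselves. Theorem 1 proves the growth law of [6] simultaneously for all message configurations that satisfy three boundedness conditions, whether or not they are replica symmetric. It also locates the edge of the Jacobian spectrum up to $o(N)$ eigenvalues. Theorem 2 shows that $\alpha_{\rm AT}$ is the sharp threshold for the existence of an RS fixed point. Its negative half does not depend on any algorithm, so no damping, schedule or running time can produce such a fixed point beyond $\alpha_{\rm AT}$. No numerical hypothesis is used.

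Several ideas come from earlier work. Counting TAP solutions by a first moment goes back to Bray and Moore [13], and rigorous versions appear in [14,15]. For the SK model, the determinant in this count changes branch at Plefka's condition [16], as proved in [15]. Approximate critical points were brought into such counts in [17]. We also use a weighted Ihara–Bass reduction in the spirit of [18], the reversed characteristic polynomial as in [19], and the spectral concentration argument of [20].

## II. Binary perceptron

There are $N$ synapses $J_i=\pm1$ and $P=\lfloor\alpha N\rfloor$ patterns with independent uniform entries $\xi_i^\mu=\pm1$. The labels are absorbed into the patterns. With $A_{\mu i}=\xi^\mu_i/\sqrt N$, learning means finding $\mathbf J$ such that $(A\mathbf J)_\mu>0$ for all $\mu$.

Throughout, $Z$ is a standard Gaussian variable, $G$ is its density, $H(x)=\int_x^\infty G$ and $\lambda=G/H$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The empirical law of the entries of $x$ is $\operatorname{emp}(x)$, and $W_2$ is the quadratic Wasserstein distance. For a vector or diagonal matrix, $\langle x\rangle$ is the sum of its entries divided by $N$, also when there are $P$ entries.

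Constants $c,C>0$ do not depend on $N$, which is always taken large. "With high probability" means with probability at least $1-e^{-cN}$, where $c$ may depend on all fixed parameters. We use the standard fact that $\|A\|\le C_0(\alpha)$ with high probability.

## III. Message passing equations

The state of BP is the array $\mathbf h=(h_{i\to\mu})$ of cavity fields. One step $\mathbf h\mapsto T(\mathbf h)$ is given by [4,6]

$$
\begin{aligned}
&m_{i\to\mu}=\tanh h_{i\to\mu},\qquad w_{\mu\to i}=\sum_{j\ne i}A_{\mu j}m_{j\to\mu},\qquad \sigma_{\mu\to i}=\frac1N\sum_{j\ne i}(1-m_{j\to\mu}^2),\\
&u_{\mu\to i}=\frac12\ln\frac{H\big(-(w_{\mu\to i}+A_{\mu i})/\sqrt{\sigma_{\mu\to i}}\big)}{H\big(-(w_{\mu\to i}-A_{\mu i})/\sqrt{\sigma_{\mu\to i}}\big)},\qquad T(\mathbf h)_{i\to\mu}=\sum_{\nu\ne\mu}u_{\nu\to i}.
\end{aligned}\tag{1}
$$

The pattern fields are $w_\mu=\sum_jA_{\mu j}m_{j\to\mu}$. At a fixed point, the local fields are $h_i=\sum_\mu u_{\mu\to i}$.

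Put $F_\sigma(w)=\sigma^{-1/2}\lambda(-w/\sqrt\sigma)$. Then $u_{\mu\to i}=A_{\mu i}\bar F_{\sigma_{\mu\to i}}(w_{\mu\to i})$, where $\bar F_\sigma(w)$ is the average of $F_\sigma$ over $[w-N^{-1/2},w+N^{-1/2}]$. It is classical that $\lambda'=\lambda(\lambda-x)\in(0,1)$ and $\lambda''>0$ [21]. The tail expansion of $H$ shows that $(1+|x|)\lambda''(x)$ is bounded. Hence $0<-\sigma F'_\sigma<1$, and for $\sigma\le1$ bounded away from zero,

$$
|F_\sigma|+|\partial_\sigma F_\sigma|+|\partial^2_\sigma F_\sigma|\le C(1+|w|),\qquad |F'_\sigma|+|F''_\sigma|+|\partial_\sigma F'_\sigma|\le C.\tag{2}
$$

The same bounds hold for $\bar F$.

We call $\mathbf h$ **$K$-regular** if, for some $h\in\mathbb R^N$,

$$
\min_{\mu,i}\sigma_{\mu\to i}\ge\frac1K,\qquad \sum_\mu w_\mu^2\le KN,\qquad \sum_\mu\max_i|h_{i\to\mu}-h_i|^2\le K.\tag{3}
$$

At a fixed point, the first two conditions imply the third with a larger constant, because $|u_{\mu\to i}|\le C(1+|w_\mu|)/\sqrt N$.

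## IV. Microscopic instability without the RS ansatz

Let $\mathcal J$ be the $NP\times NP$ Jacobian of $T$ at $\mathbf h$. Perturb the messages by independent centered variables of unit variance. After $t$ applications of $\mathcal J$, the expected mean square of the perturbation is

$$
b_t(\mathbf h)=\frac{\|\mathcal J^t\|_F^2}{NP}.
$$

At a fixed point, this is the quantity tracked in [6]. Define the empirical replicon parameter

$$
\gamma(\mathbf h)=\alpha\Big[\frac1{NP}\sum_{i,\mu}(1-m_{i\to\mu}^2)^2\Big]\Big[\frac1{NP}\sum_{i,\mu}F'_{\sigma_{\mu\to i}}(w_{\mu\to i})^2\Big].
$$

**Theorem 1.** *Fix $\alpha,K,\varepsilon>0$ and an integer $t\ge1$. There is $c>0$ such that, with high probability, every $K$-regular $\mathbf h$ has the following properties.*

*(a) $|b_t(\mathbf h)-\gamma(\mathbf h)^t|\le\varepsilon$.*

*(b) Counted with algebraic multiplicity, at most $\varepsilon N$ eigenvalues of $\mathcal J$ have modulus above $\sqrt{\gamma(\mathbf h)}+\varepsilon$, and at least $cN$ have modulus within $\varepsilon$ of $\sqrt{\gamma(\mathbf h)}$.*

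The configuration may depend on the patterns in any way. In particular, every linearly stable $K$-regular fixed point satisfies the AT-type inequality $\gamma\le1+o(1)$. A violation by a fixed amount produces an extensive number of unstable directions. The proof is in Appendices A and B.

## V. The replica symmetric saddle point

Let $\mathcal Q(r)=\mathbb E\tanh^2(\sqrt rZ)$ and $\mathcal R(\sigma,v)=\alpha\,\mathbb EF_\sigma(\sqrt vZ)^2$. The RS equations are

$$
q=\mathcal Q(r),\qquad r=\mathcal R(1-q,q).\tag{4}
$$

For a solution $(q_*,r_*)$, put $\sigma_*=1-q_*$, $\ell_*=-\alpha\,\mathbb EF'_{\sigma_*}(\sqrt{q_*}Z)$ and

$$
\gamma_*=\alpha\,\mathbb E\big[F'_{\sigma_*}(\sqrt{q_*}Z)^2\big]\;\mathbb E\operatorname{sech}^4(\sqrt{r_*}Z).
$$

The AT stability condition of the replica calculation is $\gamma_*<1$ [2,6].

**Proposition.** *Equation (4) has exactly one solution for $0<\alpha<4/\pi$ and none for $\alpha\ge4/\pi$. At the solution,*

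$$
\mathcal Q'(r_*)\,(\partial_v-\partial_\sigma)\mathcal R(\sigma_*,q_*)<1.\tag{5}
$$

*There is a unique $\alpha_{\rm AT}\in(0,4/\pi)$ such that $\gamma_*<1$ for $\alpha<\alpha_{\rm AT}$ and $\gamma_*>1$ for $\alpha_{\rm AT}<\alpha<4/\pi$.*

The first sentence is the zero-margin case of Nakajima's theorem [11]. Appendix C gives a short proof of the whole statement. The known numerical value $\alpha_{\rm AT}\simeq1.015$ [3] is not used.

## VI. Disappearance of the replica symmetric fixed point

A fixed point of (1) is **$\delta$-RS** if

$$
W_2\big(\operatorname{emp}(h),\mathcal N(0,r_*)\big)\le\delta,\qquad W_2\big(\operatorname{emp}(w),\mathcal N(0,q_*)\big)\le\delta,\tag{6}
$$

and $\max_{\mu,i}|\sigma_{\mu\to i}-\sigma_*|\le\delta$. This is a finite-size version of the statistics assumed in [6].

**Theorem 2.**

*(a) If $0<\alpha<\alpha_{\rm AT}$, then for every $\delta>0$, with high probability, (1) has an exact fixed point that is $\delta$-RS.*

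*(b) If $\alpha_{\rm AT}<\alpha<4/\pi$, there is $\delta>0$ such that, with high probability, (1) has no $\delta$-RS fixed point. Moreover, with high probability, no pair $(h,w)\in\mathbb R^N\times\mathbb R^P$ satisfies both (6) and the approximate TAP equations*

$$
|h-A^{\sf T}n-\ell_*m|+|w-Am+\sigma_*n|\le\delta\sqrt N,\qquad m=\tanh h,\quad n=F_{\sigma_*}(w).\tag{7}
$$

For small $\delta$, the fixed point in (a) is regular and has $\gamma=\gamma_*+O(\delta)$. Theorem 1(a) then gives the recursion of [6] at an actual fixed point, throughout the RS-stable phase. Part (b) shows that beyond $\alpha_{\rm AT}$ there is no RS fixed point around which to linearize.

The proof, in Appendices D and E, rests on a smoothed count of TAP solutions. The AT condition enters this count twice. When $\gamma_*>1$, the Jacobian determinant is so small that one solution would carry exponentially more weight than the expected total. When $\gamma_*<1$, solutions near the RS profile are forced to match it asymptotically. They then cannot leave a neighborhood of that profile along a homotopy, and the Brouwer degree yields a fixed point.

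## VII. Conclusion

For BP in the binary perceptron, the replicon parameter determines the growth of random perturbations and the spectral edge at every regular configuration. The equation $\gamma_*=1$ also marks the loading rate at which RS fixed points cease to exist.

Some questions remain open here. Theorem 1 allows $o(N)$ outliers, so we do not claim that the undamped iteration converges below $\alpha_{\rm AT}$. Theorem 2 does not address uniqueness or the point $\alpha=\alpha_{\rm AT}$, and it does not exclude fixed points with other statistics. Any such fixed point that is regular is still governed by Theorem 1.

## Appendix A: Determinant bounds

The results of this appendix hold uniformly when $A$ has at most $\alpha N$ rows. For a square matrix $M$ of size $O(N)$, let

$$
\mathcal L_\eta(M)=\frac1{2N}\ln\det(M^*M+\eta^2).
$$

This increases with $\eta$ and is at least $N^{-1}\ln|\det M|$. The Hoffman–Wielandt inequality for singular values gives

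$$
|\mathcal L_\eta(M)-\mathcal L_\eta(M')|\le\frac{C\|M-M'\|_F}{\eta\sqrt N}.\tag{A1}
$$

Let $D\ge0$ be a diagonal $N\times N$ matrix and $L$ a complex diagonal $P\times P$ matrix. Put $d=\langle D\rangle$, $\ell=\langle L\rangle$ and

$$
M(D,L)=\begin{pmatrix}I-\ell D&A^{\sf T}L\\-AD&I-dL\end{pmatrix},\qquad \gamma(D,L)=\langle D^2\rangle\langle|L|^2\rangle.
$$

**Lemma 1.** *There are constants $C_K$ and decreasing events $\mathcal G_k$, with $\mathbb P(\mathcal G_k)\ge1-e^{-c_kN^2}$, such that on $\mathcal G_k$*

$$
\mathcal L_\eta(M(D,L))\le-\operatorname{Re}(d\ell)+C_K\eta
$$

*for all integers $1\le K\le k$, all $\eta\in[1/k,1]$, and all $D,L$ with $\|D\|,\|L\|\le K$ and $\gamma(D,L)\le1-1/K$.*

*Proof.* We first fix $D,L,\eta$ and show that

$$
\mathbb E\det(M^*M+\eta^2)\le Ce^{-2N\operatorname{Re}(d\ell)+C\eta N}.\tag{A2}
$$

The determinant equals $\det\begin{pmatrix}M&\eta\\-\eta&M^*\end{pmatrix}$. This is the Berezin integral of

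$$
\exp\big(\bar\psi M\psi+\bar\psi'M^*\psi'+\eta\bar\psi\psi'-\eta\bar\psi'\psi\big).
$$

Call the generators $(\bar\psi,\psi,\bar\psi',\psi')$ at site $i$ $\theta^1,\dots,\theta^4$, and those at site $\mu$ $\phi^1,\dots,\phi^4$. The coefficient of $A_{\mu i}$ in the exponent is $x=\sum_a\Theta_i^a\Phi_\mu^a$, where

$$
\Theta_i=(\theta^1,D_i\theta^2,D_i\theta^3,\theta^4),\qquad\Phi_\mu=(L_\mu\phi^2,\phi^1,-\phi^4,-\bar L_\mu\phi^3).
$$

Since $x^5=0$, we have exactly $\mathbb Ee^{A_{\mu i}x}=\exp\big(\frac{x^2}{2N}-\frac{x^4}{12N^2}\big)$. The product over all edges is

$$
\exp\Big(-\frac1N\sum_{a<b}U^{ab}W^{ab}-\frac2{N^2}U^{1234}W^{1234}\Big).
$$

Here $U^{ab}=\sum_i\Theta_i^a\Theta_i^b$ and $W^{ab}=\sum_\mu\Phi_\mu^a\Phi_\mu^b$, and the quartic sums are defined in the same way. The diagonal terms of $M$ complete the $12$ product:

$$
-\ell U^{12}+dW^{12}-\tfrac1NU^{12}W^{12}=-\tfrac1N(U^{12}-Nd)(W^{12}+N\ell)-Nd\ell.
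$$

Those of $M^*$ do the same for $34$, with $\bar\ell$ in place of $\ell$.

We decouple the six products by $e^{-UW/N}=\mathbb E\,e^{\kappa QU-\bar QW/\kappa}$, using independent circular complex Gaussians $Q_{ab}$ with $\mathbb E|Q_{ab}|^2=1/N$ and a constant $\kappa>0$. The quartic product is decoupled by a further Gaussian $Q_0$ with $\mathbb E|Q_0|^2=2$. The Berezin integral then factorizes, and the left side of (A2) equals $e^{-2N\operatorname{Re}(d\ell)}\,\mathbb E_Q\prod_ia_i\prod_\mu a'_\mu$, where

$$
\begin{aligned}
a_i=e^{-\kappa D_i(Q_{12}+Q_{34})}\big[&(1+\kappa D_iQ_{12})(1+\kappa D_iQ_{34})-\kappa^2D_i^2Q_{13}Q_{24}\\
&+(\eta+\kappa Q_{14})(\eta+\kappa D_i^2Q_{23})+D_i^2Q_0/N\big].
\end{aligned}
$$

The factor $a'_\mu$ has the same form up to the sign of the last term. In it, $Q$ is replaced by $\bar Q$, $\kappa$ by $1/\kappa$, and $D_i^2$ by $|L_\mu|^2$. The coefficient $D_i$ becomes $L_\mu$ next to $Q_{12}$ and $\bar L_\mu$ next to $Q_{34}$.

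Write $|Q|^2=\sum_{a<b}|Q_{ab}|^2$. The inequalities $|xy|\le(|x|^2+|y|^2)/2$ and $1+x\le e^x$ give

$$
|a_i|\le\exp\big(\tfrac12\kappa^2D_i^2|Q|^2+C\eta(1+|Q|)+C|Q_0|/N\big).
$$

The same bound holds for $a'_\mu$ with $|L_\mu|^2/\kappa^2$ in place of $\kappa^2D_i^2$. Choose $\kappa^4=(\langle|L|^2\rangle+\epsilon)/(\langle D^2\rangle+\epsilon)$ with $\epsilon=\epsilon(K)$ small. Then $\kappa^2\langle D^2\rangle$ and $\langle|L|^2\rangle/\kappa^2$ are both at most $1-c$. Integrating against the density proportional to $e^{-N|Q|^2}$, and over $Q_0$, proves (A2).

By Jensen's inequality, $\mathbb E\mathcal L_\eta\le-\operatorname{Re}(d\ell)+C\eta$. The function $\ln(s^2+\eta^2)$ is a difference of two even convex Lipschitz functions. Hence $N\mathcal L_\eta$ is a difference of two convex functions of $\xi$, each with Lipschitz constant $C(K,\eta)$.

Talagrand's inequality [22] states that a convex 1-Lipschitz function of independent signs deviates from its mean or median by more than $x$ with probability at most $Ce^{-cx^2}$. So $\mathcal L_\eta\le\mathbb E\mathcal L_\eta+\eta$ outside probability $e^{-cN^2}$.

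An $\eta^2$-net of the admissible pairs $(D,L)$ in the supremum norm has $e^{O(N)}$ points. A union bound and (A1) make the estimate uniform in $(D,L)$. Finally, intersect over $K\le k$ and $\eta=1,\frac12,\dots,\frac1k$, and use monotonicity in $\eta$. ∎

**Lemma 2.** *Consider a sequence of uniformly bounded real pairs $(D,L)$ whose empirical measures, normalized by $N$, converge. Suppose that $d\to d_\infty>0$ and $\gamma(D,L)\to\gamma_\infty>1$. Suppose also that $d_\infty L_\mu\le1$ for all $\mu$, and that $d_\infty L<1$ almost everywhere for the limiting measure.*

*Then there is $\psi<0$ with the following property. For each small $\eta>0$ there is $k$ such that, on $\mathcal G_k$ and for large $N$,*

$$
\mathcal L_\eta(M(D,L))\le-d\ell+\psi.
$$

*The bound is uniform over permutations of the entries of $D$ and of $L$.*

*Proof.* We first compute with the limiting measures and drop the subscript $\infty$. For $t\ge0$ put

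$$
\tilde D=\frac D{1+tD},\quad\tilde d=\langle\tilde D\rangle,\quad p=\tilde d-d,\quad\tilde L=\frac L{1+pL},\quad\chi(t)=\langle\tilde L\rangle-\ell-t.
$$

Then $-d<p\le0$ and $1+pL\ge\tilde d/d>0$. Also $\tilde d\tilde L<1$ almost everywhere. Since $p'=-\langle\tilde D^2\rangle$,

$$
\chi'=\langle\tilde D^2\rangle\langle\tilde L^2\rangle-1,\qquad\chi''=2\langle\tilde D^2\rangle^2\langle\tilde L^3\rangle-2\langle\tilde D^3\rangle\langle\tilde L^2\rangle<0.
$$

The sign follows from $\tilde d\langle\tilde L^3\rangle<\langle\tilde L^2\rangle$ and $\langle\tilde D^2\rangle^2\le\tilde d\langle\tilde D^3\rangle$.

We have $\chi(0)=0$ and $\chi'(0)=\gamma-1>0$. As $t\to\infty$, we have $\tilde d\to0$ and $t\tilde d\to\langle1_{D>0}\rangle>0$. The positive part of $\tilde d\tilde L=\tilde dL/(1-dL+\tilde dL)$ is at most one and tends to zero. Thus $\tilde d\chi$ is eventually negative.

By strict concavity, $\chi$ has a zero $t_*>0$, with $\chi>0$ on $(0,t_*)$ and $\chi'(t_*)<0$. In particular, $\gamma(\tilde D,\tilde L)<1$ at $t_*$. The function

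$$
\Psi(t)=\langle\ln(1+tD)\rangle+\langle\ln(1+pL)\rangle+d\ell-(d+p)(\ell+t)
$$

satisfies $\Psi(0)=0$ and $\Psi'=-\langle\tilde D^2\rangle\chi$. Hence $\Psi(t_*)<0$.

Return to finite $N$, keeping the constants $t=t_*$ and $p=p(t_*)$. Let $\Lambda=\operatorname{diag}(I+tD,I+pL)$. Both $\Lambda$ and $\Lambda^{-1}$ are bounded, and

$$
M(D,L)\Lambda^{-1}=\begin{pmatrix}I-(\ell+t)\tilde D&A^{\sf T}\tilde L\\-A\tilde D&I-(d+p)\tilde L\end{pmatrix}.
$$

Because $\chi(t_*)=0$, this differs from $M(\tilde D,\tilde L)$ by $o(\sqrt N)$ in Frobenius norm. Lemma 1 and (A1) give

$$
\mathcal L_\eta(M)\le N^{-1}\ln\det\Lambda+\mathcal L_{C\eta}(M\Lambda^{-1})\le-d\ell+\Psi(t_*)+C'\eta+o(1).
$$

Take $\psi=\Psi(t_*)/2$. ∎

## Appendix B: Proof of Theorem 1

### 1. Reduction from edges to vertices

Assume that $\|A\|\le C_0$ and that $\mathbf h$ is $K$-regular. Put

$$
\rho_\mu=\frac{1+|w_\mu|}{\sqrt N}+\max_i|h_{i\to\mu}-h_i|,
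$$

so that $\sum_\mu\rho_\mu^2\le C$. Let $D_i=\operatorname{sech}^2h_i$, $d=\langle D\rangle$ and $L_\mu=-F'_d(w_\mu)$. Their edge versions are $D_{i\mu}=1-m_{i\to\mu}^2$ and $L_{\mu i}=-\bar F'_{\sigma_{\mu\to i}}(w_{\mu\to i})$.

We have $|D_{i\mu}-D_i|+|\sigma_{\mu\to i}-d|\le C\rho_\mu$. Since $\min_\mu\rho_\mu\to0$, this gives $d\ge1/(2K)$. Then (2) gives $|L_{\mu i}-L_\mu|\le C\rho_\mu$. In particular, $\gamma(\mathbf h)=\gamma(D,L)+o(1)$.

Define $U:\mathbb R^N\to\mathbb R^{NP}$ by $(Ux)_{\mu i}=x_i$. Let $V=(V_1,V_2)$ and $W=(W_1,W_2)$, where each block has size $NP\times P$. In each block, row $(\mu,i)$ vanishes outside column $\mu$, where its entry is

$$
\begin{aligned}
V_1&:\ A_{\mu i}L_{\mu i},&\qquad V_2&:\ A_{\mu i}\,\partial_\sigma\bar F_{\sigma_{\mu\to i}}(w_{\mu\to i})/(1+|w_\mu|),\\
W_1&:\ A_{\mu i}D_{i\mu},& W_2&:\ 2(1+|w_\mu|)\,m_{i\to\mu}D_{i\mu}/N.
\end{aligned}
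$$

Let $E$ be the diagonal part of $VW^{\sf T}$. Differentiating (1) gives exactly

$$
\mathcal J=(UU^{\sf T}-I)(E-VW^{\sf T}).\tag{B1}
$$

Here $U^{\sf T}U=PI$, $\|V\|+\|W\|\le C$ and $E_{\mu i}=(L_\mu D_i+O(\rho_\mu))/N$.

Write $\approx$ for equality up to $O(1)$ in Frobenius norm. Summing the squares of the entrywise errors, we find

$$
\begin{gathered}
U^{\sf T}EU\approx\ell D,\qquad U^{\sf T}V\approx(A^{\sf T}L,\ A^{\sf T}B_1),\qquad W^{\sf T}U\approx\binom{AD}0,\\
W^{\sf T}V\approx\begin{pmatrix}dL&B_2\\0&0\end{pmatrix},\qquad W_2\approx0,\qquad W_1^{\sf T}W_1\approx\langle D^2\rangle I,
\end{gathered}\tag{B2}
$$

with bounded diagonal matrices $B_1,B_2$. For $B_1$ we used (2), together with the fact that $w_{\mu\to i}$ and $\sigma_{\mu\to i}$ vary with $i$ by only $O(N^{-1/2})$ and $O(N^{-1})$.

### 2. Growth of perturbations

Put $X_t=\mathcal J^t$, $p_t=W^{\sf T}X_t$, $Y_0=0$ and $Y_{t+1}=U^{\sf T}(E-VW^{\sf T})X_t$. By (B1),

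$$
X_{t+1}=UY_{t+1}+Vp_t-EX_t.
$$

Induction gives $\|X_t\|_F=O(N)$ and $\|p_t\|_F+\|Y_t\|_F=O(\sqrt N)$, together with

$$
Y_{t+1}\approx U^{\sf T}EU\,Y_t-U^{\sf T}V\,p_t,\qquad p_{t+1}\approx W^{\sf T}U\,Y_{t+1}+W^{\sf T}V\,p_t.
$$

By (B2), the second block of $p_t$ stays $\approx0$. Thus $Y_t\approx\Pi_tW_1^{\sf T}$, where $\Pi_t$ is a fixed polynomial in $A,A^{\sf T},D,L,d,\ell$. It follows that

$$
b_t=\Xi+o(1),\qquad\Xi(A,D,L)=\langle D^2\rangle\,\|\Pi_t\|_F^2/N.\tag{B3}
$$

It remains to show that $\Xi$ is close to $\gamma(D,L)^t$, uniformly over bounded real $D,L$.

First fix $D$ and $L$ deterministically. Equation (B3) also holds for the matrix $\mathcal J_0$ given by (B1) with $D_{i\mu}=D_i$, $L_{\mu i}=L_\mu$ and $V_2=W_2=0$. Its entry from $j\to\nu$ to $i\to\mu$ is $-1_{\nu\ne\mu}1_{j\ne i}A_{\nu i}L_\nu A_{\nu j}D_j$.

Apart from the sum over the final index $\mu$, the quantity $\|\mathcal J_0^t\|_F^2$ is a sum over pairs of nonbacktracking walks of length $2t$ with the same first edge and the same last vertex. Each pair has weight $O(N^{-2t})$. Its expectation vanishes unless every edge is used an even number of times.

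The union of a contributing pair is connected and has at most $2t$ edges. It therefore has at most $2t+1$ vertices, with equality only for a tree. In that case the two walks are the same self-avoiding path. Hence $\mathbb E\|\mathcal J_0^t\|_F^2/(NP)=\gamma(D,L)^t+O(1/N)$.

On the convex set $\{\|A\|\le C_0\}$, the gradient of $\Xi$ in $A$ is $O(N^{-1/2})$ and its Hessian is $O(1/N)$, both for the Frobenius metric. So $\Xi+C\|A\|_F^2/N$ is convex there. It extends to a convex function of $\xi$ on the whole space, with Lipschitz constant $O(1/N)$. On sign matrices, $\|A\|_F^2=P$ is constant.

By Talagrand's inequality, on $\{\|A\|\le C_0\}$ the variable $\Xi$ is within $\varepsilon/3$ of a deterministic number, outside probability $e^{-cN^2}$. That number is $\gamma(D,L)^t+o(1)$ by the mean just computed, since $\|\mathcal J_0^t\|_F$ is always polynomially bounded in $N$.

Finally, $\Xi$ is Lipschitz in $(D,L)$ for the supremum norm. A union bound over a net of size $e^{O(N)}$ proves (a).

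### 3. The spectral edge

Let $\zeta$ range over a bounded subset of $\mathbb C$, and put $R=(I+\zeta E)^{-1}$. By (B1),

$$
I-\zeta\mathcal J=I+\zeta E-(U,\ \zeta V)\binom{\zeta U^{\sf T}(E-VW^{\sf T})}{W^{\sf T}}.
$$

Apply $\det(I-XY)=\det(I-YX)$, and then add $\zeta U^{\sf T}V$ times the second block row to the first. This gives

$$
\det(I-\zeta\mathcal J)=\det(I+\zeta E)\,\det\begin{pmatrix}I-\zeta U^{\sf T}ERU&\zeta U^{\sf T}RV\\-W^{\sf T}RU&I-\zeta W^{\sf T}RV\end{pmatrix}.
$$

The first factor is $\exp(\zeta Nd\ell+o(N))$. The estimates (B2) remain true with the diagonal matrix $R=I+O(1/N)$ inserted.

In the second factor, multiply the last $P$ rows by $N^{1/4}$ and the last $P$ columns by $N^{-1/4}$. The determinant is unchanged, and the matrix becomes $M(D,\zeta L)\oplus I_P$ up to $O(N^{1/4})$ in Frobenius norm. By (A1),

$$
\varphi_N(\zeta):=\frac1N\ln|\det(I-\zeta\mathcal J)|\le d\ell\operatorname{Re}\zeta+\mathcal L_\eta(M(D,\zeta L))+C\eta^2+o(1).\tag{B4}
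$$

We claim that for some $k$, part (b) holds with $c=1/k$ on $\mathcal G_k\cap\{\|A\|\le C_0\}$ for all $N\ge k$. Suppose not, and choose a counterexample for each $k$. Pass to a subsequence along which the empirical laws of $D$ and $L$ converge, so that $\gamma\to\gamma_\infty$.

The functions $\varphi_N$ are subharmonic, locally uniformly bounded above, and zero at the origin. By the compactness theorem for such families [23], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\varphi$ with $\varphi\ge\limsup\varphi_N$ everywhere. The measure $\Delta\varphi_N/2\pi$ puts mass $1/N$ at the reciprocal of each nonzero eigenvalue of $\mathcal J$, and it converges vaguely to $\Delta\varphi/2\pi$.

Lemma 1 and (B4) give $\varphi\le0$ in the disc $|\zeta|<\gamma_\infty^{-1/2}$. Since $\varphi(0)\ge0$, the maximum principle gives $\varphi=0$ there. So only $o(N)$ eigenvalues have modulus above any fixed number larger than $\sqrt{\gamma_\infty}$. If $\gamma_\infty=0$, both assertions of (b) follow.

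If $\gamma_\infty>0$, take any real $\zeta_1<-\gamma_\infty^{-1/2}$. Lemma 2 applies to $(D,\zeta_1L)$, because $\zeta_1L\le0$. Together with (A1) and (B4), it shows that $\varphi<0$ near $\zeta_1$.

A harmonic function on a disc that vanishes near the origin vanishes identically. Hence $\varphi$ is not harmonic in any larger concentric disc, and $\Delta\varphi$ charges every open annulus containing the circle $|\zeta|=\gamma_\infty^{-1/2}$. At least $c'N$ eigenvalues, for some $c'>0$, therefore have modulus within $\varepsilon/2$ of $\sqrt{\gamma_\infty}$. Both assertions of (b) hold for large $k$ along the subsequence, which is a contradiction. ∎

## Appendix C: Proof of the Proposition

We use the identities

$$
G(x)[H(-x)-H(x)]=\frac x\pi\int_0^1e^{-x^2(1+t^2)/2}\,dt,\qquad H(x)H(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\,dt.
$$

The first is a change of variables, and the second follows by integrating the first. Their ratio gives

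$$
\omega(x):=\frac{\lambda(x)-\lambda(-x)}x=\frac{\int_0^1e^{-x^2t^2/2}\,dt}{\int_0^1e^{-x^2t^2/2}(1+t^2)^{-1}\,dt}.
$$

Increasing $|x|$ tilts the weight towards $t=0$, so $\omega$ decreases from $4/\pi$ to $1$. By Gaussian integration by parts,

$$
B(a):=\mathbb E\lambda'(aZ)=\tfrac12\mathbb E[Z^2\omega(aZ)],
$$

and this decreases from $2/\pi$ to $1/2$. Since $\lambda^2=\lambda'+x\lambda$, we also have $\mathbb E\lambda(aZ)^2=(1+a^2)B(a)$.

Put $q=\mathcal Q(r)$ and $a^2=q/(1-q)$. Both increase with $r$. As in [11], equation (4) becomes

$$
\alpha=\hat\alpha(r):=\frac{r(1-q)^2}{B(a)},\qquad\text{where}\quad\sqrt r\,(1-q)=\frac1{\sqrt{2\pi}}\int\operatorname{sech}^2(x)\,e^{-x^2/2r}\,dx.
$$

The last expression has positive derivative and increases from $0$ to $\sqrt{2/\pi}$. So $\hat\alpha'>0$, and $\hat\alpha$ maps $(0,\infty)$ onto $(0,4/\pi)$. Differentiating $\mathcal R(1-\mathcal Q(r),\mathcal Q(r))=r\alpha/\hat\alpha(r)$ at $r_*$ gives (5).

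Along the curve of solutions,

$$
\gamma_*=\big[\sqrt r\,\mathbb E\operatorname{sech}^4(\sqrt rZ)\big]\cdot\big[a\,\mathbb E\lambda'(aZ)^2\big]\cdot\frac1{B(a)}\cdot\frac{\sqrt r}a.
$$

If $q\le1/2$, then $\sqrt r\le2\sqrt{2/\pi}$. Using $\lambda'^2\le\lambda'$ and $\int\operatorname{sech}^4=4/3$, we get $\gamma_*\le\frac43\sqrt{r/2\pi}\le\frac8{3\pi}<1$.

The first three factors increase with $r$, the first two by the same change of variables as above. The square of the fourth is $r(1-q)^2/[q(1-q)]$, which increases strictly to infinity once $q\ge1/2$. Hence $\gamma_*$ crosses one exactly once. ∎

## Appendix D: A first moment bound for approximate solutions

Fix $K$, and suppose that $1/K\le P/N\le K$. A *system* consists of:

- deterministic $C^2$ functions $f_i,k_\mu$ whose first two derivatives are bounded by $K$;
- numbers $q,r\in[1/K,K]$ and $d,\ell\in[-K,K]$.

For $x=(z,y)\in\mathbb R^N\times\mathbb R^P$, put $m_i=f_i(z_i)$, $n_\mu=k_\mu(y_\mu)$, $D_i=f_i'(z_i)$ and $L_\mu=-k_\mu'(y_\mu)$. Define

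$$
\Phi(x)=(z-A^{\sf T}n-\ell m,\ \ y-Am+dn),
$$

$$
\Delta_1=\langle zm-rD\rangle,\qquad\Delta_2=\langle yn+qL\rangle,\qquad\Delta=\min(|\Delta_1|,|\Delta_2|).
$$

We call $x$ an *$\eta$-solution* if:

- $|x|,|m|,|n|\le K\sqrt N$ and $\|m\|_\infty,\|n\|_\infty\le N^{1/8}$;
- the four statistics $\langle m^2\rangle,\langle n^2\rangle,\langle D\rangle,\langle L\rangle$ are within $\eta^4$ of $q,r,d,\ell$ respectively;
- $|\Phi(x)|\le\eta^4\sqrt N$.

Let $\Gamma=\mathcal N(0,r)^{\otimes N}\otimes\mathcal N(0,q)^{\otimes P}$. Write $\mathcal B^\eta$ for the open $\eta\sqrt N$-neighborhood of a set $\mathcal B$.

**Lemma 3.** *There is $C=C(K)$ such that the following holds for small $\eta$ and $N\ge N_0(K,\eta)$. For any system, any deterministic set $\mathcal B$ and any $\psi\in\mathbb R$, the probability that $\|A\|\le K$ and some $\eta$-solution $x\in\mathcal B$ has $\mathcal L_\eta(M(D,L))\le-d\ell+\psi$ is at most*

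$$
e^{N(\psi+C\eta)}\int_{\mathcal B^\eta}\exp\Big(\frac{N\Delta^2}{2qr}\Big)\,d\Gamma.
$$

*Proof.* Let $\Omega$ be the set of $x\in\mathcal B^\eta$ for which the norm bounds above hold with an extra factor $2$, the four statistics are within $\eta$ of $q,r,d,\ell$, and $|\Delta_1-\Delta_2|\le\eta$. This set does not depend on $A$. Let $\tau=\eta^3$, let $g_\tau$ be the density of $\mathcal N(0,\tau^2I_{N+P})$, and put

$$
\mathcal Z=\int_\Omega g_\tau(\Phi(x))\,dx.
$$

*Step 1: a solution forces $\mathcal Z$ to be large.* Let $x_0$ be a solution as in the statement. The matrix $A$ cancels in $m\cdot\Phi_1-n\cdot\Phi_2$, which equals $N(\Delta_1-\Delta_2+O(\eta^4))$. Thus $|\Delta_1-\Delta_2|\le C\eta^4$ at $x_0$.

Let $M_0$ be the derivative of $\Phi$ at $x_0$. It is within $C\eta^4\sqrt N$ of $M(D,L)$ in Frobenius norm. Let $v$ be a centered Gaussian vector with covariance $\tau^2(M_0^{\sf T}M_0+\eta^2)^{-1}\preceq\eta^4I$, and let $\varpi$ be its density. With probability at least $1/2$,

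$$
|v|\le C\eta^2\sqrt N,\qquad\sum_j v_j^4\le C\eta^8N,\qquad|M_0v|\le C\tau\sqrt N,\qquad\|v\|_\infty\le\ln N.
$$

For such $v$ we have $x_0+v\in\Omega$, and Taylor's formula gives $|\Phi(x_0+v)-M_0v|\le C\eta^4\sqrt N$. Hence $|\Phi(x_0+v)|^2\le|M_0v|^2+C\eta\tau^2N$, and so

$$
g_\tau(\Phi(x_0+v))\ge\varpi(v)\,e^{-N\mathcal L_\eta(M_0)-C\eta N}.
$$

Integrating over these $v$ and using (A1), we obtain

$$
\mathcal Z\ge e^{N(d\ell-\psi-C\eta)}.\tag{D1}
$$

*Step 2: the mean of $\mathcal Z$.* Fix $x\in\Omega$ and put $X=(X_1,X_2)=(z-\ell m,\ y+dn)$. For a vector $p\in\mathbb C^{N+P}$, write $\hat p_{\mu i}=(n_\mu p_i+p_\mu m_i)/\sqrt N$. For any real vector $\theta$, Fourier inversion along $p=\theta+\mathrm i\kappa$ gives

$$
\mathbb E\,g_\tau(\Phi(x))=\int e^{-p\cdot X+\tau^2p\cdot p/2}\prod_{\mu,i}\cosh\hat p_{\mu i}\ \frac{d\kappa}{(2\pi)^{N+P}}.
$$

Since $|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b$, this is at most $e^{-\mathcal I}\mathcal V$, where

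$$
\mathcal I=\theta\cdot X-\frac12\sum_{\mu,i}\hat\theta_{\mu i}^2-\frac{\tau^2|\theta|^2}2,\qquad
\mathcal V=\int\exp\Big(-\frac{\tau^2|\kappa|^2}2-\sum_{\mu,i}\frac{\sin^2\hat\kappa_{\mu i}}{2\cosh^2\hat\theta_{\mu i}}\Big)\frac{d\kappa}{(2\pi)^{N+P}}.
$$

Choose $\theta=(\theta_1,\theta_2)=(X_1/r,\ X_2^\perp/q)$, where $X_2^\perp$ is the part of $X_2$ orthogonal to $n$. Then $|\theta|\le C\sqrt N$ and $\sum\hat\theta_{\mu i}^2=\langle n^2\rangle|\theta_1|^2+\langle m^2\rangle|\theta_2|^2$. Up to $O(\eta)$, we have $\langle zm\rangle=rd+\Delta_1$ and $\langle yn\rangle=-q\ell+\Delta_1$. Therefore

$$
\begin{aligned}
\mathcal I&=\frac{|X_1|^2}{2r}+\frac{|X_2|^2}{2q}-\frac{N(rd-q\ell+\Delta_1)^2}{2qr}+O(\eta N)\\
&=\frac{|z|^2}{2r}+\frac{|y|^2}{2q}-Nd\ell-\frac{N\Delta^2}{2qr}+O(\eta N).
\end{aligned}\tag{D2}
$$

In $\mathcal V$, the region $|\kappa|^2>N^{1.1}$ contributes a superexponentially small amount. Split the remaining region according to the set $\mathcal T$ of coordinates at which $\kappa$ or $\theta$ exceeds $N^{1/4}$ in absolute value. Then $|\mathcal T|\le2N^{0.6}$, so there are $e^{o(N)}$ possible sets.

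Discard the terms $(\mu,i)$ that meet $\mathcal T$. In the others, $\hat\kappa_{\mu i}$ and $\hat\theta_{\mu i}$ are $O(N^{-1/8})$. Their sum is thus at least $\frac12-o(1)$ times

$$
\langle n^2\rangle|\kappa_1|^2+\langle m^2\rangle|\kappa_2|^2+\frac2N(m\cdot\kappa_1)(n\cdot\kappa_2),
$$

with all vectors restricted to $\mathcal T^c$. By the supremum bounds on $m$ and $n$, this restriction changes $\langle m^2\rangle$ and $\langle n^2\rangle$ by $o(1)$.

The quadratic form is nonnegative. It has $N-o(N)$ eigenvalues equal to $r+O(\eta)$ and $P-o(N)$ eigenvalues equal to $q+O(\eta)$. The term $\tau^2|\kappa|^2$ controls the other $o(N)$ directions. Extending each piece of the integral to the whole space gives

$$
\mathcal V\le(2\pi r)^{-N/2}(2\pi q)^{-P/2}e^{C\eta N}.
$$

Together with (D2), this yields $\mathbb E\mathcal Z\le e^{N(d\ell+C\eta)}\int_{\mathcal B^\eta}e^{N\Delta^2/2qr}\,d\Gamma$. Markov's inequality and (D1) finish the proof. ∎

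## Appendix E: Proof of Theorem 2

### 1. A homotopy and its TAP equations

Define Gaussian quantiles $g_i$ and $g'_\mu$ by $H(g_i)=i/(N+1)$ and $H(g'_\mu)=\mu/(P+1)$. For $s\in[0,1]$ put

$$
a_i=\sqrt{(1-s^2)r_*}\,g_i,\qquad a'_\mu=\sqrt{(1-s^2)q_*}\,g'_\mu.
$$

Define a map $T_s$ on arrays $\mathbf z=(z_{i\to\mu})$ by (1), with its first two formulas replaced by

$$
m_{i\to\mu}=\tanh(a_i+sz_{i\to\mu}),\qquad w_{\mu\to i}=a'_\mu+s\sum_{j\ne i}A_{\mu j}m_{j\to\mu}.
$$

Then $T_1=T$, and $T_0$ is a constant map. The following quantities are continuous in $(s,\mathbf z)$:

$$
\begin{gathered}
z_i=\sum_\mu u_{\mu\to i},\qquad y_\mu=\sum_jA_{\mu j}m_{j\to\mu},\qquad m_i=\tanh(a_i+sz_i),\qquad w_\mu=a'_\mu+sy_\mu,\\
\sigma=1-\langle m^2\rangle,\qquad\sigma_\mu=\frac1N\sum_j(1-m_{j\to\mu}^2),\qquad\hat n_\mu=F_{\sigma_\mu}(w_\mu),\qquad\rho_\mu=\frac{1+|w_\mu|}{\sqrt N}.
\end{gathered}
$$

**Lemma 4.** *At a fixed point of $T_s$ with $\min\sigma_{\mu\to i}\ge1/K$ and $|y|^2\le KN$,*

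$$
\begin{gathered}
u_{\mu\to i}=A_{\mu i}\hat n_\mu+O(1/N),\qquad\sigma_{\mu\to i}=\sigma+O(\rho_\mu),\qquad\hat n_\mu=F_\sigma(w_\mu)+O(\sqrt N\rho_\mu^2),\\
z_i=(A^{\sf T}\hat n)_i-s\langle F'_\sigma(w)\rangle m_i+O(N^{-1/2}),\qquad y_\mu=(Am)_\mu-s\sigma\hat n_\mu+O(\sqrt N\rho_\mu^2).
\end{gathered}
$$

*Proof.* We have $\sum\rho_\mu^2\le C$, and (2) gives $|u_{\mu\to i}|\le C\rho_\mu$. Hence $m_{i\to\mu}=m_i+O(\rho_\mu)$. This gives the second estimate, then $\sigma\ge1/(2K)$, and then the third estimate by (2). Taylor expansion gives

$$
\begin{aligned}
u_{\mu\to i}&=A_{\mu i}\hat n_\mu-\tfrac sN\,m_{i\to\mu}F'_{\sigma_\mu}(w_\mu)+O(\rho_\mu/N),\\
m_{j\to\mu}&=m_j-s(1-m_j^2)\,u_{\mu\to j}+O(\rho_\mu^2).
\end{aligned}
$$

The first line contains the first estimate. Summing it over $\mu$, with $\sum\rho_\mu\le C\sqrt N$, gives the formula for $z_i$. Multiplying the second line by $A_{\mu j}$ and summing over $j$ gives the formula for $y_\mu$. ∎

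We also use an elementary fact, obtained by restricting an optimal coupling. Suppose that an empirical law of order $N$ points is within $\delta$ of a fixed Gaussian law in $W_2$. Then any $o(N)$ of the points have total Euclidean norm at most $(C\delta+o(1))\sqrt N$, and deleting them leaves a law within $\delta+o(1)$ of the Gaussian.

### 2. Nonexistence above the threshold

Let $\gamma_*>1$. Use the system $f_i=\tanh$, $k_\mu=F_{\sigma_*}$, with $(q,r,d,\ell)=(q_*,r_*,\sigma_*,\ell_*)$. Let $\mathcal B$ be the set of pairs formed by a permutation of $\sqrt{r_*}\,g$ and a permutation of $\sqrt{q_*}\,g'$.

On $\mathcal B$, the four statistics converge to $q_*,r_*,\sigma_*,\ell_*$. Gaussian integration by parts gives $\Delta_1\to0$ there, so $\Delta\le C\eta$ on $\mathcal B^\eta$.

Lemma 2 applies on $\mathcal B$, because $-\sigma_*F'_{\sigma_*}<1$ and $\gamma(D,L)\to\gamma_*>1$. It supplies $\psi<0$ independent of $\eta$. By Lemma 3, the probability that $\mathcal B$ contains an $\eta$-solution is at most $e^{N(\psi+C\eta)}+e^{-cN}$. Fix $\eta$ so small that this decays exponentially.

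Suppose that $\|A\|\le C_0$ and that $(h,w)$ satisfies (6) and (7). Matching its entries monotonically with the quantiles gives a point of $\mathcal B$ within distance $C\delta\sqrt N$. That point has $|\Phi|\le C\delta\sqrt N$, so it is an $\eta$-solution when $\delta$ is small. This proves the second assertion of (b).

A $\delta$-RS fixed point has $\max_\mu\rho_\mu\le C\delta$, so the vector $(\sqrt N\rho_\mu^2)_\mu$ has norm at most $C\delta\sqrt N$. By Lemma 4 at $s=1$, its fields satisfy (7) with $C\delta$ in place of $\delta$. Decreasing $\delta$ proves the first assertion. ∎

### 3. A gap around the RS profile below the threshold

Let $\gamma_*<1$. Write $\nu_v=\mathcal N(0,1)\otimes\mathcal N(0,v)$ and

$$
\mathfrak d(s,\mathbf z)=\max\Big\{W_2(\operatorname{emp}(g,z),\nu_{r_*}),\ W_2(\operatorname{emp}(g',y),\nu_{q_*}),\ \max_{\mu,i}|\sigma_{\mu\to i}-\sigma_*|\Big\}.
$$

**Lemma 5.** *There is $\delta_0>0$ such that for each $\delta\in(0,\delta_0)$, with high probability, no fixed point of any $T_s$, $0\le s\le1$, has $\delta\le\mathfrak d\le\delta_0$.*

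*Proof.* Here constants $C$ depend only on $\alpha$. We choose $\delta_0$ small, then $\varepsilon$ small in terms of $\delta$, and finally $\eta$ small in terms of $\varepsilon$. Assume $\|A\|\le C_0$, and consider a fixed point with $\mathfrak d\le\delta_0$.

*Step 1: removing exceptional patterns.* Let $S=\{\mu:|w_\mu|>N^{1/10}\}$ and $v=\hat n_S$. Then $|S|\le CN^{4/5}$ and $|v|\le C\delta_0\sqrt N$. We treat these patterns as an external field $b=A_S^{\sf T}v$.

On the remaining rows $A_{S^c}$, consider the functions and the point

$$
f_i(t)=\tanh(a_i+sb_i+st),\qquad k_\mu(t)=F_{1-q}(a'_\mu+st),\qquad x=(z',y_{S^c}),\quad z'=z-b.
$$

Here $q=\langle m^2\rangle$, and $r,d,\ell$ are the other three statistics of $x$. For $\mu\notin S$ we have $\sqrt N\rho_\mu^2=O(N^{-3/10})$. Lemma 4 therefore gives $|\Phi(x)|=o(\sqrt N)$, and $x$ is an $\eta$-solution.

The assumption $\mathfrak d\le\delta_0$ also gives

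$$
|q-q_*|+|r-r_*|+|\Delta_1(x)|\le C\delta_0,\qquad\gamma(D,L)=s^4\gamma_*+O(\delta_0)\le1-c.
$$

Apply Lemma 1 to all submatrices $A_{S^c}$ by a union bound. We may then assume that $\mathcal L_\eta(M(D,L))\le-d\ell+C\eta$.

All of this remains true after rounding $v,s,q,r,d,\ell$ to multiples of $N^{-2}$. There are $e^{o(N)}$ rounded *labels* $(S,v,s,q,r,d,\ell)$ obeying the bounds above. Given a label and $A_S$, the system is deterministic and $A_{S^c}$ is independent of it. So Lemma 3 applies conditionally.

*Step 2: atypical points are rare under $\Gamma$.* Fix a label. For $\mu\in S$, define

$$
Y_\mu(z')=\sum_jA_{\mu j}\,f_j(z'_j-A_{\mu j}v_\mu).
$$

Let $\mathcal B$ be the set of $x=(z',y_{S^c})$ with $|x|\le C\sqrt N$ and $|\Delta_1|\le C\delta_0$ that violate at least one of the conditions

$$
W_2(\operatorname{emp}(g,z'),\nu_r)\le\varepsilon,\qquad W_2(\operatorname{emp}(g'_{S^c},y_{S^c}),\nu_q)\le\varepsilon,\qquad|Y(z')|\le\varepsilon\sqrt N.\tag{E1}
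$$

Under $\Gamma$, the two distances have mean $o(1)$, uniformly over labels, and are $O(N^{-1/2})$-Lipschitz. By Gaussian concentration, they exceed $\varepsilon/2$ with exponentially small probability.

For the third condition, fix $z'$ and a unit vector $e\in\mathbb R^S$. Then $e\cdot Y$ is a sum over $j$ of terms that depend on different columns of $A_S$. Each term is centered, because $f_j(z'_j-A_{\mu j}v_\mu)$ does not involve $A_{\mu j}$. Each is bounded in absolute value by $|(A_S^{\sf T}e)_j|+C/\sqrt N$, and so is subgaussian at scale $C/\sqrt N$. A net of $5^{|S|}$ vectors $e$ gives $\mathbb P(|Y|>\varepsilon\sqrt N/2)\le e^{-c\varepsilon^2N}$.

Moreover, $\partial Y_\mu/\partial z'_j=A_{\mu j}f_j'(z_j')+O(|v_\mu|/N)$, so $Y$ is $C$-Lipschitz when $\|A_S\|\le C_0$. For $\eta\le\varepsilon/C$, every point of $\mathcal B^\eta$ therefore violates (E1) with $\varepsilon/2$ in place of $\varepsilon$. Thus

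$$
\mathbb E_{A_S}\big[\Gamma(\mathcal B^\eta)\,1_{\|A_S\|\le C_0}\big]\le e^{-c(\varepsilon)N}.\tag{E2}
$$

*Step 3: the AT condition controls the weight.* Under $\Gamma$, the variables $N\Delta_1$ and $N\Delta_2$ are independent, and each is a sum of independent centered terms. For $z\sim\mathcal N(0,r)$,

$$
\mathbb E\big(zf(z)-rf'(z)\big)^2=r\,\mathbb Ef(z)^2+r^2\,\mathbb Ef'(z)^2.
$$

The variance of $N\Delta_j$ is therefore $NV_j$, where $V_j=qr(1+\beta_j)+O(\delta_0)$ and

$$
\beta_1=s^2\frac{r_*}{q_*}\,\mathbb E\operatorname{sech}^4(\sqrt{r_*}Z),\qquad\beta_2=s^2\frac{q_*}{r_*}\,\alpha\,\mathbb EF'_{\sigma_*}(\sqrt{q_*}Z)^2.
$$

Since $\beta_1\beta_2=s^4\gamma_*$, there is $\vartheta>0$, independent of $s$, such that

$$
\frac1{1+\beta_1}+\frac1{1+\beta_2}=1+\frac{1-s^4\gamma_*}{(1+\beta_1)(1+\beta_2)}\ge1+4\vartheta.\tag{E3}
$$

The summands are bounded by $C(1+|z'_i|)$ and $C(1+y_\mu^2+g_\mu'^2)$ respectively. For a small fixed exponent, their exponential moments thus have sum $O(N)$. Expanding the cumulant generating functions to second order gives, for small $t$,

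$$
\Gamma(|\Delta_j|\ge t)\le2\exp\Big(-\frac{Nt^2}{2V_j}+CNt^3\Big).
$$

By independence and (E3), there is $t_1=t_1(\alpha)>0$ such that, for small $\delta_0$,

$$
\Gamma(\Delta\ge t)\le4\exp\Big(-(1+2\vartheta)\frac{Nt^2}{2qr}\Big),\qquad0\le t\le t_1.
$$

Hence $\int_{\Delta\le t_1}e^{(1+\vartheta)N\Delta^2/2qr}\,d\Gamma\le C$. For small $\delta_0$ and $\eta$, we have $\Delta\le t_1$ on $\mathcal B^\eta$. Hölder's inequality then gives

$$
\int_{\mathcal B^\eta}e^{N\Delta^2/2qr}\,d\Gamma\le C\,\Gamma(\mathcal B^\eta)^{\vartheta/(1+\vartheta)}.
$$

Apply Lemma 3 with $\psi=C\eta$. Average over $A_S$ using (E2) and Jensen's inequality, and sum over labels. The probability that some fixed point with $\mathfrak d\le\delta_0$ violates (E1) is at most

$$
\exp\Big(o(N)+C\eta N-\frac{\vartheta\,c(\varepsilon)}{1+\vartheta}N\Big)+e^{-cN}.
$$

This decays exponentially once $\eta$ is small.

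*Step 4: identifying the profile.* Suppose that (E1) holds. By the definition of $y_\mu$ and the first estimate of Lemma 4, $|y_S-Y(z')|=o(\sqrt N)$. Hence $|y_S|$, $|v|$ and $|b|$ are all at most $C\varepsilon\sqrt N$.

It follows that $\operatorname{emp}(g,z)$ and $\operatorname{emp}(g',y)$ are within $C\varepsilon$ of $\nu_r$ and $\nu_q$. Also $\max\rho_\mu\le C\varepsilon$, so $\sigma_{\mu\to i}=1-q+O(\varepsilon)$. The definitions of $q$ and $r$ now give

$$
q=\mathcal Q\big((1-s^2)r_*+s^2r\big)+O(\varepsilon),\qquad r=\mathcal R\big(1-q,\ (1-s^2)q_*+s^2q\big)+O(\varepsilon).
$$

Without the error terms, $(q_*,r_*)$ solves this pair for every $s$. The Jacobian determinant there is $1-s^2\mathcal Q'\,(s^2\partial_v-\partial_\sigma)\mathcal R$.

We have $\mathcal Q'>0$, and $\partial_v\mathcal R\ge0$ because $F_\sigma^2$ is convex. By (5), the determinant is positive uniformly in $s$. For small $\delta_0$, the inverse function theorem gives $|q-q_*|+|r-r_*|\le C\varepsilon$. Thus $\mathfrak d\le C\varepsilon<\delta$. ∎

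### 4. Existence

It suffices to treat $\delta<\delta_0$. At $s=0$, the vectors $m$ and $\hat n$ are deterministic, and $\sigma_{\mu\to i}=\sigma_*+o(1)$. Moreover $y=Am$ and $z_i=(A^{\sf T}\hat n)_i+O(N^{-1/2})$.

Each of $Am$ and $A^{\sf T}\hat n$ has independent, identically distributed, uniformly subgaussian entries. By the Lindeberg theorem, their laws tend to $\mathcal N(0,q_*)$ and $\mathcal N(0,r_*)$. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. Hoeffding's inequality for finitely many bounded test functions, and Bernstein's inequality for the second moments, therefore show that the unique fixed point of $T_0$ has $\mathfrak d<\delta$ with high probability.

Consider the bounded, relatively open set

$$
\mathcal U=\{(s,\mathbf z)\in[0,1]\times\mathbb R^{NP}:\ \mathfrak d(s,\mathbf z)<\delta,\ \|\mathbf z\|_\infty<N\}.
$$

A fixed point with $\mathfrak d\le\delta$ has $\|\mathbf z\|_\infty\le C\sum_\mu\rho_\mu\le C\sqrt N$. By Lemma 5, the continuous map $\mathbf z-T_s(\mathbf z)$ therefore has no zero on the relative boundary of $\mathcal U$.

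Under this condition, the Brouwer degree $\deg(I-T_s,\mathcal U_s,0)$ on the slices $\mathcal U_s$ does not depend on $s$, by generalized homotopy invariance [24]. At $s=0$ it equals one, because $T_0$ is a constant lying in $\mathcal U_0$. Hence $T_1=T$ has a fixed point with $\mathfrak d<\delta$, and this fixed point is $\delta$-RS. ∎

## References

1. J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).
2. E. Gardner and B. Derrida, J. Phys. A **21**, 271 (1988).
3. W. Krauth and M. Mézard, J. Physique **50**, 3057 (1989).
4. A. Braunstein and R. Zecchina, Phys. Rev. Lett. **96**, 030201 (2006).
5. Y. Kabashima, J. Phys. Soc. Jpn. **72**, 1645 (2003).
6. Y. Zhao, J. Qiu, M. Xie and H. Huang, *Equivalence between belief propagation instability and transition to replica symmetry breaking in perceptron learning systems*, Phys. Rev. Research **4**, 023023 (2022).
7. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
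8. J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, arXiv:1809.07742.
9. B. Huang, *Capacity threshold for the Ising perceptron*, FOCS 2024, arXiv:2404.18902.
10. Y. Shmalo, *The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions*, arXiv:2607.11010.
11. S. Nakajima, *Uniqueness of replica-symmetric saddle point for Ising perceptron*, arXiv:2512.23195.
12. S. Gufler, J. L. Igelbrink and N. Kistler, arXiv:2111.02134; S. Gufler, A. Schertzer and M. A. Schmidt, arXiv:2209.08985.
13. A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).
14. Z. Fan, S. Mei and A. Montanari, Ann. Probab. **49**, 1 (2021).
15. D. Belius, F. Concetti and G. Genovese, *On the determinant in Bray–Moore's TAP complexity formula*, arXiv:2401.08529.
16. T. Plefka, J. Phys. A **15**, 1971 (1982).
17. B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.
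18. Y. Watanabe and K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, NIPS 2009.
19. C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).
20. A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).
21. M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).
22. M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).
23. L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer), Theorem 4.1.9.
24. J. Leray and J. Schauder, Ann. Sci. École Norm. Sup. **51**, 45 (1934).
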